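# Reinforcement learning with state-action equivalence: polylogarithmic regret for typical profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov Decision Process (MDP) with state-action equivalence, the pairs fall into $C$ classes. The transition distributions within a class are rearrangements of one vector of at most $K$ probabilities, its profile. The known regret bounds that exploit this structure grow as $\sqrt T$. We show that this rate is atypical.

We consider finite average-reward MDPs with known rewards and no reset. The classes, rearrangements and rewards are arbitrary. The profiles range over a box of half-width $\rho\le 1/(3D)$, on which the diameter is at most $D$ and all profile entries are at least $\rho$. When the classes and rearrangements are known, a suitably scaled bonus inversely proportional to the class count gives expected regret $O(DC^3K\log^{10}(T)/(\rho\varepsilon))$ for all but a fraction $\varepsilon$ of the profiles. A variant that knows the box has regret $O(DC^3K\log^{10}(T)/\rho)$ on average over the box, and the factor $D/\rho$ is optimal. These bounds involve no gap, no mixing time, and no dependence on the number of states or actions. When the structure is unknown, the regret remains polylogarithmic outside a fraction $\varepsilon$ of the profiles, with a factor linear in the number of pairs.

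## 1 Introduction

Consider an undiscounted MDP $\mathcal M=(\mathcal S,\mathcal A,p,r)$ with $S$ states, $A$ actions, an unknown kernel $p$ and a known mean reward $r(x)\in[0,1]$ for each pair $x=(s,a)$. In a large maze, the kernel is often generated by a handful of slip probabilities. Asadi & Maillard (2018) formalized this as an equivalence between pairs, which we use in the following form.

**Definition 1 (Equivalence structure)** *A structure is a partition of the pairs into $C$ classes, an integer $K_c\le K$ for each class $c$, and an injective* profile mapping *$\sigma_x:\{1,\dots,K_c\}\to\mathcal S$ for each $x\in c$. A family $\theta=(q_c)_c$ of probability vectors, the* profiles, *defines the MDP $\mathcal M_\theta$ by*
$$p(\sigma_x(k)\,|\,x)=q_c(k),\qquad x\in c .$$
*All deterministic pairs are put in one class.*

With the structure known, their algorithm has regret $\tilde O(D\sqrt{KCT})$, where $D$ is the diameter. They ask how much the structure can save, and whether a saving remains when it has to be learned.

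A structure leaves fewer than $CK$ unknown numbers, however large the MDP is. We ask how hard learning is for typical values of these numbers, when everything else is chosen by an adversary.

**Assumption 1 (Box of profiles)** *In the set $\Theta$, each coordinate $q_c(k)$ with $k\ge2$ ranges over an interval of length $2\rho$, and $q_c(1)=1-\sum_{k\ge2}q_c(k)$. We have $D\ge1$ and $0<\rho\le1/(3D)$. For every $\theta\in\Theta$, the diameter of $\mathcal M_\theta$ is at most $D$ and all the entries $q_c(k)$ are at least $\rho$.*

**Remark 1** *Any communicating MDP with diameter $D_0\ge 1$ and smallest profile entry $q_{\min}>0$ is the centre of such a box, with $D=2D_0$ and $\rho=\min\{q_{\min},1/(6D_0)\}/K$. Indeed, on this box the hitting times of the centre still decrease by at least $5/6$ per step in expectation. Our results are thus a smoothed analysis, in the sense of Spielman & Teng (2004), in which the perturbation preserves the equivalence.*

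**Remark 2** *Such a perturbation need not create gaps between actions. In Section 6, a gap is of order $T^{-1/2}$ at every $\theta\in\Theta$.*

**Literature overview** Three lines of work are relevant. The first concerns worst-case regret. Asadi et al. (2019) develop the equivalence model, with a $\sqrt T$ bound for known structures and experiments for unknown ones. Without structure, the optimal rate for large $T$ is $\sqrt{DSAT}$ up to logarithms (Jaksch et al., 2010; Boone & Zhang, 2024; Zamir et al., 2026).

The second concerns logarithmic regret on a fixed MDP (Burnetas & Katehakis, 1997; Ok et al., 2018; Boone & Maillard, 2025). The constants there depend on gaps, and the bounds can be vacuous at time $T$ throughout $\Theta$. For bandits, Lai (1987) and Atsidakou et al. (2023) integrate the gaps against a prior and obtain Bayesian regret of order $\log^2T$. These are the closest precedents for Theorem 2, but Remark 2 rules out their method here.

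The third concerns losses that are quadratic in the estimation error. These are known for linear-quadratic control (Mania et al., 2019) and under stability conditions in finite horizon (Duan & Wainwright, 2024). We assume no stability. We prove that a form of it holds for most profiles, from a bound on the diameter.

We borrow several devices. The inverse-count bonus is that of the BEB algorithm of Kolter & Ng (2009). Span clipping follows Fruit et al. (2018), in the discounted form used by Zamir et al. (2026). The main proof uses a Lagrangian toll as in Whittle (1988), a taut string (see Davies & Kovac, 2001), and a dyadic variance recursion as in Peligrad & Utev (2005). Controlling optimal trajectories by second differences of an optimal average cost is reminiscent of Evans & Gomes (2001).

**Outline and contribution** Section 3 gives the algorithm and the two main regret bounds, for a known structure. To our knowledge, they are the first polylogarithmic bounds for this model that are free of $S$, $A$, gaps and mixing times. Section 4 presents the fluctuation estimate behind them, which is the main technical contribution. Section 5 treats unknown classes and mappings. Section 6 gives lower bounds, and shows that learners with the usual worst-case guarantee can lose nearly $\sqrt T$ at every profile. Proofs are in the appendices.

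## 2 Setup and notations

The horizon $T\ge30$ is known. We set $L=\log T$ and $H=3D$. The symbol $\lesssim$ hides absolute constants, $\langle f\rangle$ is the uniform average of $f$ over $\Theta$, and $p_xh=\sum_{s'}p(s'|x)h(s')$.

We use the following standard facts (Puterman, 2014; Lattimore & Szepesvári, 2020, Chapter 38). Consider an MDP with diameter at most $D$, optimal gain $g$, and rewards in an interval of length $R$.

- There is a bias $h$ of span at most $RD$ such that the *gaps* $\Delta(x)=g+h(s)-r(x)-p_xh$ are nonnegative and vanish for some action in each state.
- The gain $g$ is the maximum of $\sum_x\mu(x)r(x)$ over the polytope of invariant probability measures $\mu$ on pairs. The maximizers, called *optimal measures*, are carried by pairs with zero gap.

For $\mathcal M_\theta$ we write $g(\theta)$ and $h_\theta$. These conditions are semialgebraic, so we can fix a Borel choice of $h_\theta$.

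**Definition 2 (Regret)** *The regret of a learner that plays the pairs $x_0,x_1,\dots$ in $\mathcal M_\theta$ is*
$$\mathfrak R(\theta,T)=Tg(\theta)-\mathbb E_\theta\sum_{t<T}r(x_t).$$

All upper bounds hold for every initial state.

## 3 Class-BEB: known classes and profile mappings

**Planning** Given a kernel $\hat p$ and bonuses $\beta(x)\ge0$, let
$$\mathcal TV(s)=\max_a\big\{r(s,a)+\beta(s,a)+(1-1/T)\,\hat p_{s,a}V\big\}.$$
The map $V\mapsto\min\{\mathcal TV,\ H+\min_s\mathcal TV(s)\}$ is a contraction. We denote by $\mathrm{Plan}(\hat p,\beta)$ a policy that is greedy for its fixed point.

**Definition 3 (Class-BEB)** *The algorithm* **C**-BEB$(B)$ *proceeds in episodes. At the start of an episode, let $N_c$ be the number of past visits to class $c$. Let $\hat q_c$ be the pooled empirical profile, arbitrary if $N_c=0$, and let $\hat p$ be the corresponding kernel. The algorithm follows $\mathrm{Plan}(\hat p,\beta)$ with*
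$$\beta(x)=\frac{B}{\max\{1,N_c\}},\qquad x\in c,$$
*until some class $c$ has received $\max\{1,N_c\}$ new visits.*

The bonus scales as the *square* of the estimation error, so the algorithm is not optimistic in general.

**Theorem 1 (Regret for typical profiles)** *Under Assumption 1, there is a Borel function $B_\star:\Theta\to[H,\infty)$, depending on the structure, the rewards and $T$, such that*
$$\langle B_\star\rangle\le a_0\,\frac{DC^2KL^9}{\rho}$$
*for an absolute constant $a_0$, and* **C**-BEB$(B)$ *satisfies $\mathfrak R(\theta,T)\lesssim BCL$ whenever $B\ge B_\star(\theta)$.*

*In particular, for $\varepsilon\in(0,1)$, the choice $B=a_0DC^2KL^9/(\rho\varepsilon)$ gives*
$$\mathfrak R(\theta,T)\lesssim\frac{DC^3K\log^{10}T}{\rho\,\varepsilon}$$
*for all $\theta$ outside a fraction $\varepsilon$ of $\Theta$.*

This learner does not need the location of the box. Theorem 1 gives no guarantee on the exceptional set, but a learner that knows the box can adapt $B$ to the data.

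**Adaptive bonus** Call $\theta\in\Theta$ *plausible* if $\|\hat q_c-q_c\|_2^2\le8L/\max\{1,N_c\}$ for all $c$. In each episode, the adaptive variant takes for $B$ the smallest power of two such that $B\ge4B_\star(\theta)$ for some plausible $\theta$. If none is plausible, it takes $B=H$.

**Theorem 2 (Average regret)** *Under Assumption 1, the adaptive variant satisfies $\mathfrak R(\theta,T)\lesssim B_\star(\theta)CL$ for every $\theta\in\Theta$. Consequently,*
$$\langle\mathfrak R(\cdot,T)\rangle\lesssim\frac{DC^3K\log^{10}T}{\rho}.$$

**Remark 3** *Theorem 2 is a statistical statement. We do not claim that the adaptive choice of $B$ can be computed efficiently.*

## 4 Why squared errors suffice: fluctuations of low-regret runs

Fix $\theta\in\Theta$. For a coordinate $i=(c,k)$ with $k\ge2$, the derivative of $p_xh$ in that coordinate, with $h=h_\theta$ held fixed, is
$$w_i(x)=h_\theta(\sigma_x(k))-h_\theta(\sigma_x(1))\quad\text{for }x\in c,\qquad w_i(x)=0\quad\text{otherwise}.$$

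A *run* consists of an initial state, a policy (possibly randomized and history-dependent) and a bounded stopping time $\tau$. Along a run we write
$$N^c_\tau=\sum_{t<\tau}\mathbb I\{x_t\in c\},\qquad G_\tau=\sum_{t<\tau}\Delta(x_t),\qquad W^i_\tau=\sum_{t<\tau}w_i(x_t).$$
The run is *admissible* if $G_\tau\le8H$ almost surely. Given the history at an earlier stopping time, the rest of an admissible run is again admissible.

**Definition 4 (Fluctuation constant)** *Let $n_c(m)$ be the largest value of $\mathbb E_\theta N^c_\tau$ over admissible runs with $\tau\le m$. For $i=(c,k)$, let $\Gamma_i(\theta)$ be the least nonnegative number with the following property. For every $m\le T$, there is $b_i\in\mathbb R$ such that*
$$\mathbb E_\theta\big(W^i_\tau-b_i\tau\big)^2\le\Gamma_i(\theta)\,n_c(m)\quad\text{for all admissible runs with }\tau\le m. \tag{1}$$
*We set $\Gamma(\theta)=KH^2/\rho+\sum_i\Gamma_i(\theta)$.*

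It suffices to check (1) on the finitely many deterministic runs, so $\Gamma_i$ is Borel. Inequality (1) says that all low-regret runs react to a change of profile in the same way, up to square-root fluctuations.

**Lemma 1 (Square-root fluctuations)** *Under Assumption 1, $\langle\Gamma_i\rangle\lesssim D^2L^8/\rho$ for every coordinate $i$.*

The proof, in Appendix B, is a bootstrap. A predictable excess in $W^i$ could be exploited at a nearby profile, so it forces positive curvature of the gain. Negative curvature, in turn, requires large fluctuations. Since the two curvatures cancel along a closed path, both are small on average. To obtain $n_c(m)$ rather than $m$ in (1), we charge a toll for visiting class $c$ and vary it along the path.

**Remark 4** *If all policies mixed rapidly, $g$ would be semiconvex, and negative curvature would be bounded from the start. The diameter gives no such bound. Appendix A has an example with $D=1$ and $g''=-S/4$.*

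The next lemma turns (1) into a regret bound. It involves a reference point $\theta$, the true parameter $\theta^\circ$ and an estimate $\hat\theta$.

**Lemma 2 (The bonus pays for the regret)** *Under Assumption 1, let $\theta,\theta^\circ\in\Theta$, and let $\hat\theta$ be any family of profiles, with kernel $\hat p$. Put $e_c=\max\{\|\hat q_c-q_c\|_2,\|q^\circ_c-q_c\|_2\}$ and suppose that*
$$\beta(x)\ge10^9\,\frac{C\,\Gamma(\theta)}{H}\,e_c^2\qquad\text{for all }c\text{ and }x\in c. \tag{2}$$
*Then every run of $\mathrm{Plan}(\hat p,\beta)$ with $\tau\le T$ satisfies*
$$\mathbb E_{\theta^\circ}\sum_{t<\tau}\big(g(\theta^\circ)-r(x_t)\big)\le17\,\mathbb E_{\theta^\circ}\sum_{t<\tau}\beta(x_t)+3000H .$$

## 5 Unknown classes and mappings: clustering

The learner now knows $\mathcal S,\mathcal A,r$ and the numbers $T,D,C,K,\rho,\varepsilon$, but neither the classes nor the mappings. Put $\zeta=\rho\varepsilon/(CK)^2$ and $n_0=\lceil200L/\zeta^2\rceil$.

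**Cells** Each pair starts in a cell of its own. After $n_0$ visits it is *labelled*: its observed successors, sorted by frequency, define its mapping, and the largest frequency is its signature. The pair then joins a group whose first member has a signature within $\zeta/2$ of its own, or opens a new group if there is none. Each group is a cell. To avoid selection bias, a group pools only the observations that its members make after being labelled.

The learner runs **C**-BEB$(B)$ with cells in place of classes, and also ends an episode whenever a pair is labelled.

**Theorem 3 (Unknown structure)** *Under Assumption 1, let $\varepsilon\in(0,1)$ and $B=a_1DC^2K^3L^9/(\rho\varepsilon)$, where $a_1$ is a large enough absolute constant. For all $\theta$ outside a fraction $\varepsilon$ of $\Theta$,*
$$\mathfrak R(\theta,T)\lesssim\frac{SA\,DC^2K^3\log^{10}T}{\rho\,\varepsilon}.$$

## 6 Lower bounds

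The first result shows that the factor $D/\rho$ in Theorem 2 cannot be improved.

**Proposition 1** *Let $C\ge3$, $D\ge10$, $\rho\le1/(3D)$ and $T\ge a_2C^2D/\rho^2$, for a large enough absolute constant $a_2$. There are a structure with $K=2$, rewards, an initial state and a box satisfying Assumption 1 for which every learner has*
$$\langle\mathfrak R(\cdot,T)\rangle\gtrsim\frac{CD}{\rho}\log\frac{T\rho^2}{C^2D}.$$

The second shows that typical profiles do not make the problem easy for standard methods.

**Proposition 2** *Let $T$ be a multiple of $3$. There are a structure with $S=7$ and $A=C=K=2$, an initial state, and a box satisfying Assumption 1 with $D=12$ and $\rho=1/36$, such that the following hold.*

*(i) Let $\sqrt T\le U\le T/480$. For suitable rewards, any learner whose regret is at most $U$ for all kernels of diameter at most $12$ has $\mathfrak R(\theta,T)\ge T/(4800U)$ at every $\theta\in\Theta$.*

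*(ii) Consider exact optimistic planning in which each pair separately chooses a distribution on its support, in an $\ell_1$ ball of radius at least $T^{-1/2}$ around the pooled estimate. For suitable rewards, its regret is $\sqrt T/12$ at every $\theta\in\Theta$.*

By (i), a learner with a $\tilde O(\sqrt T)$ guarantee on unstructured MDPs loses $\tilde\Omega(\sqrt T)$ throughout this box. The learner of Theorem 3 has polylogarithmic regret on most of it. Equivalence can therefore change the growth rate of the regret even when it has to be learned. Part (ii) concerns the pair-by-pair relaxation made by Extended Value Iteration in Asadi et al. (2019).

## Conclusion

For typical profiles, state-action equivalence reduces the regret from $\sqrt T$ to a power of $\log T$, with no condition on gaps or mixing. The bounds require known rewards and Assumption 1. Their constants are large, and we do not expect the exponents of $C$ and $\log T$ to be sharp. It remains open whether the average regret is linear in $C$, and whether Theorem 2 can be achieved efficiently.

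## References

Asadi, M. and Maillard, O.-A. Upper confidence reinforcement learning exploiting state-action equivalence. hal-01945034, 2018.

Asadi, M., Talebi, M. S., Bourel, H., and Maillard, O.-A. Model-based reinforcement learning exploiting state-action equivalence. *ACML*, 2019.

Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C., and Sanghavi, S. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.

Boone, V. and Maillard, O.-A. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.

Boone, V. and Zhang, Z. Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234, 2024.

Burnetas, A. and Katehakis, M. Optimal adaptive policies for Markov decision processes. *Mathematics of Operations Research*, 1997.

Davies, P. L. and Kovac, A. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 2001.

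Duan, Y. and Wainwright, M. J. Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. arXiv:2401.05233, 2024.

Evans, L. C. and Gomes, D. Effective Hamiltonians and averaging for Hamiltonian dynamics I. *Archive for Rational Mechanics and Analysis*, 2001.

Fruit, R., Pirotta, M., Lazaric, A., and Ortner, R. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*, 2018.

Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

Kolter, J. Z. and Ng, A. Y. Near-Bayesian exploration in polynomial time. *ICML*, 2009.

Lai, T. L. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Mania, H., Tu, S., and Recht, B. Certainty equivalence is efficient for linear quadratic control. arXiv:1902.07826, 2019.

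Ok, J., Proutiere, A., and Tranos, D. Exploration in structured reinforcement learning. arXiv:1806.00775, 2018.

Peligrad, M. and Utev, S. A new maximal inequality and invariance principle for stationary sequences. *Annals of Probability*, 2005.

Puterman, M. L. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 2014.

Spielman, D. and Teng, S.-H. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

Whittle, P. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 1988.

Zamir, G., Zurek, M., and Chen, Y. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

## A Two tools and an example

Let $\theta\in\Theta$ and let $\theta'$ be any family of profiles. Write $\mathbb E,\mathbb E'$ for the two expectations, and $\|X\|=(\mathbb EX^2)^{1/2}$. For $i=(c,k)$, put $z_i=q'_c(k)-q_c(k)$. Then
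$$r(x)+p'_xh_\theta-h_\theta(s)=g(\theta)-\Delta(x)+\sum_iz_iw_i(x).$$
By optional stopping, every run satisfies
$$\Big|\mathbb E'\sum_{t<\tau}r(x_t)-\mathbb E'\Big[g(\theta)\tau-G_\tau+\sum_iz_iW^i_\tau\Big]\Big|\le H. \tag{3}$$

**Lemma 3 (Change of measure)** *For $x\in c$, let*
$$\chi(x)=\sum_k\frac{(q'_c(k)-q_c(k))^2}{q_c(k)}\le\frac{\|q_c'-q_c\|_2^2}{\rho}.$$
*Suppose that $\sum_{t<\tau}\chi(x_t)\le\eta^2/2$ almost surely, with $\eta\le1$. Then $|\mathbb E'X-\mathbb EX|\le\eta\|X\|$ for every $X$ determined by the run.*

**Proof of Lemma 3:** Let $\mathcal L_t$ be the likelihood ratio. Under $\theta$, the process $\mathcal L_t^2\prod_{t'<t}(1+\chi(x_{t'}))^{-1}$ is a martingale. Hence $\mathbb E(\mathcal L_\tau-1)^2\le e^{\eta^2/2}-1\le\eta^2$, and the Cauchy–Schwarz inequality gives the claim. □

**The example of Remark 4** Let $n$ be even. The states are $(v,y)\in\{1,\dots,n\}\times\{3/8,5/8\}$. The *walk* action pays $y$ and draws $\xi=\pm1$ with mean $2z$. It replaces $y$ by $\frac12-\frac\xi8\,\mathrm{sign}(v-\frac{n+1}2)$, and moves $v$ to $v+\xi$ if this is in range. The other actions pay $0$ and jump to any chosen state, so $D=1$.

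At $z=0$ the bias is $y$, and jumps have gap at least $1/4$. Walking therefore stays optimal for small $z$. The stationary law of $v$ is proportional to $\big(\frac{1+2z}{1-2z}\big)^v$, so the sign has mean $nz+o(z)$. Thus $g(z)=\frac12-\frac n4z^2+o(z^2)$, with $S=2n$.

## B Square-root fluctuations (proof of Lemma 1)

Fix $i=(c,k)$ and freeze all the other coordinates. Let $z\in[-\rho,\rho]$ be the displacement of coordinate $i$ from its centre. We drop the indices $i$ and $c$ from $W,N,n$, and reuse the letter $k$ for a shift.

Admissible runs with $\tau\le m\le T$ satisfy $|W_\tau|\le HN_\tau$. Conditioning at each visit to $c$ gives
$$\mathbb EN_\tau^2\le n(m)\min\{T,\,1+2n(m)\}.$$
Taking $b=0$ shows that $\Gamma_i\le H^2T$, and that (1) holds with constant $3H^2$ when $n(m)\le1$. We may therefore assume that $\rho\ge1/T$ and that $T$ exceeds a large absolute constant.

Let $P=T^2$ and $\delta=2\rho/P$. Choose $z_0\in[-\rho,-\rho+\delta)$ and put $z_j=z_0+j\delta$ for $0\le j<P$. It suffices to bound the mean of $\Gamma_i$ on this grid, uniformly in $z_0$ and the frozen coordinates.

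Extend the grid to a $2P$-periodic sequence by $z_{2P-1-j}=z_j$. Sums over $j$ run over one period. For a periodic sequence $f$, write
$$f'_j=\tfrac12(f_{j+1}-f_{j-1}),\qquad f''_j=f_{j+1}-2f_j+f_{j-1}.$$
Then $\sum_jf_j''=0$ and $\sum_j|z''_j|=4\delta$. In Steps 1 to 4, we fix a visit rate $u\in(0,1]$.

**Step 1: a toll on class $c$.** For $\lambda\in[0,2]$, let $g(z,\lambda)$ be the optimal gain for the rewards $r-\lambda\mathbb I_c$. The corresponding bias has span at most $H$. For $\lambda=0$ we use the bias already chosen.

Moving $z$ to $\tilde z$ changes $p_xh$ only on class $c$, and by at most $H|\tilde z-z|$. Hence $g(\tilde z,\tilde\lambda)\le g(z,\lambda)$ whenever $\tilde\lambda\ge\lambda+H|\tilde z-z|$. Since $H\rho\le1$, the number $g_0=g(0,1)$ satisfies
$$g(z,2)\le g_0\le g(z,0)\qquad\text{for all }z.$$

The function $g(z,\cdot)$ is convex and piecewise linear. Its right and left derivatives are $-\min\mu(c)$ and $-\max\mu(c)$, taken over the optimal measures. Let $\lambda^*(z)$ be the smallest minimizer of $g(z,\lambda)+u\lambda$ on $[0,2]$. Then $g(z,\cdot)$ is strictly decreasing on $[0,\lambda^*(z)]$, and $g(z,\lambda^*(z))\le g_0+2u$.

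**Step 2: a taut string.** Let the periodic sequence $\Phi$ minimize $\sum_j(\Phi_{j+1}-\Phi_j)^2$ subject to
$$\max\{g_0,\ g(z_j,\lambda^*(z_j))\}\le\Phi_j\le\min\{g_0+2u,\ g(z_j,0)\}.$$
These intervals are nonempty by Step 1. Define $\lambda_j\in[0,\lambda^*(z_j)]$ by $g(z_j,\lambda_j)=\Phi_j$, and let $\mathcal M_j$ be the MDP with parameter $z_j$ and toll $\lambda_j$. The following three properties hold.

- **(S1)** If the untolled MDP at $z_j$ has an optimal measure with $\mu(c)\le u$, then $\lambda_j=0$.
- **(S2)** If $\lambda''_j<0$, then $\Phi''_j\le0$ and $\mathcal M_j$ has an optimal measure with $\mu(c)\ge u$.
- **(S3)** If $\Phi''_j<0$, then $\mathcal M_j$ has an optimal measure with $\mu(c)\le u$.

For (S1), the right derivative at $0$ gives $\lambda^*(z_j)=0$.

For (S2), $\lambda_j''<0$ forces $\lambda_j>0$, and the left derivative at $\lambda_j\le\lambda^*(z_j)$ gives the measure. Suppose that $\Phi''_j>0$. By minimality, $\Phi_j$ equals its upper constraint. It is smaller than one of its neighbours, hence smaller than $g_0+2u$. So $\Phi_j=g(z_j,0)$ and $\lambda_j=0$, a contradiction.

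For (S3), $\Phi_j$ equals its lower constraint and exceeds one of its neighbours. Hence $\Phi_j=g(z_j,\lambda^*(z_j))>g_0$, and so $\lambda_j=\lambda^*(z_j)<2$. The right derivative gives the measure.

Now consider the closed curve $\gamma_j=(Hz_j,\lambda_j,\Phi_j/u)$ in $\mathbb R^3$. Each coordinate has oscillation at most $2$. Define
$$M_j=\sup_{k\in\mathbb Z\setminus\{0\}}k^{-2}\,\|\gamma_{j+k}-\gamma_j-k\gamma'_j\|_1 .$$
For $k\ge1$, the vector inside the norm equals $\frac k2\gamma''_j+\sum_{l=1}^{k-1}(k-l)\gamma''_{j+l}$, and negative $k$ are symmetric. By periodicity, $M_j\lesssim\sum_{|l|<2P}\|\gamma''_{j+l}\|_1/(1+|l|)$. Therefore
$$\sum_jM_j\lesssim L\sum_j\|\gamma''_j\|_1. \tag{4}$$

**Step 3: curvature bounds fluctuations.** Fix $j$, and define $W$, $G$ and admissibility from the bias of $\mathcal M_j$. Write $\mathbb E_l$ for expectation at $z_l$; the norm $\|\cdot\|$ is taken under $\mathbb E_j$. Put
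$$Z_\tau=(W_\tau/H,\,-N_\tau,\,-u\tau),\qquad X_\tau=\gamma'_j\cdot Z_\tau .$$
In $\mathcal M_{j+k}$, the expected reward of a run is at most $\Phi_{j+k}\mathbb E_{j+k}\tau+H$. Apply (3) to the tolled rewards of $\mathcal M_j$, and account for the change of toll. This gives
$$\mathbb E_{j+k}\big[(\gamma_{j+k}-\gamma_j)\cdot Z_\tau-G_\tau\big]\le2H. \tag{5}$$

For a power of two $\ell\ge1$, let $\tau_\ell$ be the first time $t$ at which $N_t+ut\ge\ell$. If $\tau\le\tau_\ell$, then $N_\tau\le\ell$ and $\|Z_\tau\|_\infty\le2\ell$. Over admissible runs with $\tau\le\tau_\ell$, define
$$Y_\ell=\sup\|X_\tau\|,\qquad U_\ell=\sup|\mathbb E_jX_\tau|.$$
Splitting a run at $\tau\wedge\tau_\ell$ and conditioning gives $Y_{2\ell}^2\le2Y_\ell^2+2Y_\ell U_\ell$. Hence
$$\frac{Y_{2\ell}}{\sqrt{2\ell}}\le\frac{Y_\ell}{\sqrt\ell}+\frac{U_\ell}{2\sqrt\ell}. \tag{6}$$

Put $\kappa_*=\sqrt\rho/\delta\in[T^2/2,T^3]$. Between $z_j$ and $z_{j\pm k}$, we have $\chi\le2k^2/\kappa_*^2$ on class $c$, and $\chi=0$ elsewhere. Lemma 3 thus applies with $\eta=2k\sqrt\ell/\kappa_*$, provided that this is at most $1$. Using (5) with both signs of $k$ gives
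$$U_\ell\le\frac{10H}{k}+2M_jk\ell+\frac{2k\sqrt\ell}{\kappa_*}Y_\ell. \tag{7}$$

Let $1\le\kappa\le\kappa_*/L$, and take $k=\lfloor\kappa/\sqrt\ell\rfloor$ for each $\ell\le\kappa^2$. By (6) and (7), the numbers $y_\ell=Y_\ell/\sqrt\ell$ satisfy
$$y_{2\ell}\le(1+1/L)\,y_\ell+10H/\kappa+M_j\kappa .$$
The oscillation bound gives $Y_1\le2\|\gamma'_j\|_1\le2(6/\lfloor\kappa\rfloor+M_j\kappa)$. There are $O(L)$ scales, so
$$Y_\ell\lesssim L\sqrt\ell\,\big(H/\kappa+M_j\kappa\big)\qquad\text{whenever }1\le\ell\le\kappa^2\text{ and }\kappa\le\kappa_*/L. \tag{8}$$

**Step 4: fluctuations bound curvature.** Take $\kappa=\alpha\kappa_*/L^2$, where $\alpha\le1/16$ is an absolute constant chosen below. Let $\ell$ be the largest power of two not exceeding $\kappa^2$, and put $\eta=2\sqrt\ell/\kappa_*\le1/8$.

Consider a run with zero gaps and $\tau=\tau_\ell$. Add (5) for $k=1$ and $k=-1$, using $\gamma_{j\pm1}-\gamma_j=\pm\gamma_j'+\frac12\gamma''_j$. With $\bar{\mathbb E}=\frac12(\mathbb E_{j+1}+\mathbb E_{j-1})$, we obtain
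$$-\lambda''_j\,\bar{\mathbb E}N_\tau-\Phi''_j\,\bar{\mathbb E}\tau\le4H+2\eta Y_\ell+H|z''_j|\ell\lesssim\ell\,d_j, \tag{9}$$
where
$$d_j=\frac H{\kappa^2}+\frac{\alpha M_j}{L}+H|z''_j| .$$
The last inequality in (9) follows from (8), and its constant does not depend on $\alpha$.

Let $\mu$ be an optimal measure of $\mathcal M_j$ with $\mu(c)\ge u$, and follow its stationary policy. From some state in its support, $\mathbb E_j[N_{\tau_\ell}-u\tau_\ell]\ge0$. Otherwise, concatenating such runs, whose lengths are bounded, would give a long-run visit rate below $u$. Since $N_{\tau_\ell}+u\tau_\ell\ge\ell$, this run has $\mathbb E_jN_\tau\ge\ell/2$, and Lemma 3 gives $\bar{\mathbb E}N_\tau\ge\ell/4$. In the same way, an optimal measure with $\mu(c)\le u$ yields a zero-gap run with $u\bar{\mathbb E}\tau\ge\ell/4$.

Insert these runs in (9). Writing $(\cdot)_\pm$ for positive and negative parts, (S2) and (S3) give respectively
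$$(\lambda''_j)_-\lesssim d_j,\qquad(\Phi''_j)_-/u\lesssim d_j+(\lambda''_j)_+ .$$
For a periodic sequence, the positive and negative parts of the second difference have equal sums. Hence $\sum_j\|\gamma''_j\|_1\lesssim\sum_jd_j$, and (4) gives
$$\sum_jM_j\lesssim LH\Big(\frac P{\kappa^2}+\delta\Big)+\alpha\sum_jM_j .$$
Choose $\alpha$ small enough to absorb the last term. Since $\delta/P=\delta^2/(2\rho)$, we obtain
$$\frac1P\sum_jM_j\lesssim\frac{HL^5\delta^2}{\rho}. \tag{10}$$

**Step 5: back to the untolled MDP.** Fix $0\le j<P$ and a horizon $m\le T$ such that $n=n(m)>1$ at $z_j$. Choose a power of two $u\in[1/T,1]$ with $n/m\le u\le2n/m$.

Following an optimal measure $\mu$ for $m$ steps is admissible, so $\mu(c)\le n/m\le u$. By (S1), $\lambda_j=0$. The runs of Step 3 for this $u$ are therefore admissible runs in the sense of Definition 4.

One neighbour $l=j\pm1$ satisfies $|z_l-z_j|=\delta$. Moreover, $0\le\lambda_l\le\lambda''_j\le2M_j$. Compare $(\gamma_l-\gamma_j)\cdot Z_\tau$ with $\pm X_\tau$. With $b=(\Phi_l-\Phi_j)/(z_l-z_j)$, this gives
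$$\delta\,\|W_\tau-b\tau\|\le Y_\ell+4\ell M_j\qquad\text{for admissible runs with }\tau\le\tau_\ell .$$

Take a power of two $\ell\in[12n,24n]$, and put
$$\kappa=\min\Big\{\sqrt{H/M_j},\ \frac{\kappa_*}{L}\Big\},\qquad F_j(u)=\frac{L^2HM_j}{\delta^2}+\frac{L^4H^2}{\rho}.$$
If $\kappa^2<\ell$, then $M_j>H/(24T)$, and so $F_j(u)\ge H^2T\ge\Gamma_i(z_j)$. Otherwise, (8) gives $\|W_\tau-b\tau\|^2\lesssim nF_j(u)$ for admissible runs with $\tau\le\tau_\ell$.

In the latter case, let $\Sigma$ be the supremum of $\|W_\tau-b\tau\|$ over all admissible runs with $\tau\le m$. These runs have $\mathbb E[N_\tau+u\tau]\le3n$, so $\mathbb P(\tau_\ell<\tau)\le1/4$. Splitting at $\tau\wedge\tau_\ell$ gives $\Sigma\le O(\sqrt{nF_j(u)})+\Sigma/2$.

In all cases, $\Gamma_i(z_j)\lesssim\sum_uF_j(u)$, where $u$ ranges over $O(L)$ powers of two. By (10), each $F_j(u)$ has mean $O(H^2L^7/\rho)$ over the grid. This proves the lemma. □

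## C The bonus pays for the regret (proof of Lemma 2)

Write $\mathbb E,\hat{\mathbb E},\mathbb E^\circ$ for expectations under $\theta,\hat\theta,\theta^\circ$. Gaps and admissibility refer to $\theta$.

Let $V$ be the fixed point of the planner, $\pi$ its greedy policy, and $\tilde g=\max_sV(s)/T$. A state is *clipped* if $V(s)<\mathcal TV(s)$. Since $V$ has span at most $H$,
$$r(x)+\beta(x)+\hat p_xV-V(s)\ge\tilde g-H/T\qquad\text{if }x=(s,\pi(s)), \tag{11}$$
$$r(x)+\beta(x)+\hat p_xV-V(s)\le\tilde g\qquad\text{if }x=(s,a)\text{ and }s\text{ is not clipped}. \tag{12}$$
By (2) and $\Gamma\ge KH^2/\rho\ge KH^3$, we also have, for $x\in c$,
$$|(\hat p_x-p^\circ_x)V|\le H\sqrt K\,e_c\le\tfrac12+\beta(x). \tag{13}$$

**The case $\tilde g\ge5/2$.** By (11) and (13), along $\pi$ we have $2\beta(x)+p^\circ_xV-V(s)\ge1-H/T$. Thus $\mathbb E^\circ\tau\le2\mathbb E^\circ\sum_{t<\tau}\beta(x_t)+2H$. The regret is at most $\mathbb E^\circ\tau$, which proves the lemma in this case.

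**The case $\tilde g<5/2$.** No state is clipped. Indeed, (12) and (13) give $p^\circ_xV-V(s)\le\tilde g+1/2<3$ at unclipped states. From a minimizer of $V$, any clipped state could be reached in expected time at most $D$. Its value would then exceed the minimum by less than $3D=H$, a contradiction.

Hence (12) holds everywhere, and in particular $\beta\le2H$. Put
$$Q_t=\sum_{t'<t}\big(\beta(x_{t'})+30H/T\big),\qquad g^+=\tilde g+30H/T .$$
The increments of $Q$ are at most $3H$.

Let $m$ be the least integer such that some admissible run with $\tau\le m$ has $\mathbb EQ_\tau\ge30H$. A zero-gap policy shows that $m\le T$. By minimality,
$$\mathbb EQ_\tau\le33H\qquad\text{for all admissible runs with }\tau\le m. \tag{14}$$

**Blocks.** A *block* is an admissible run with $\tau\le m$ and $Q_\tau\le135H$. Let $\theta'$ be $\hat\theta$ or $\theta^\circ$, with displacements $z_i$ from $\theta$. By (2), $\chi(x)\le10^{-9}\beta(x)/H$. Lemma 3 therefore applies to every block with $\eta=10^{-3}$.

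Let $b_i$ be given by (1) for this $m$. By the Cauchy–Schwarz inequality, (2) and (14),
$$\Big\|\sum_iz_i(W^i_\tau-b_i\tau)\Big\|^2\le\Gamma(\theta)\sum_ce_c^2\,n_c(m)\le33\cdot10^{-9}H^2 .$$
Put $f'=g(\theta)+\sum_iz_ib_i$. With (3) and Lemma 3, every block satisfies
$$\Big|\mathbb E'\sum_{t<\tau}r(x_t)-\mathbb E'[f'\tau-G_\tau]\Big|\le2H. \tag{15}$$
We write $\hat f$ and $f^\circ$ for the two values of $f'$.

The *full block* of a policy, from a given state, stops as soon as $G_t>7H$, or $Q_t\ge132H$, or $t=m$. It is a block because gaps are at most $H$. By (14), $\mathbb P(Q_\tau\ge132H)\le1/4$ for every block.

**Step 1: $g^+-\hat f\ge7H/m$.** Take the run that defines $m$, and stop it early if $Q$ reaches $132H$. By (14) applied to the remainder, this reduces $\mathbb EQ_\tau$ by at most $33H/4$. Lemma 3 then gives $\hat{\mathbb E}Q_\tau\ge21H$. By (12) and (15),
$$g^+\hat{\mathbb E}\tau+H\ \ge\ \hat{\mathbb E}\Big[\sum_{t<\tau}r(x_t)+Q_\tau\Big]\ \ge\ \hat f\,\hat{\mathbb E}\tau-8H-2H+21H .$$
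The claim follows because $\tau\le m$.

**Step 2: every full block of $\pi$ has $\mathbb E^\circ Q_\tau\ge H$.** By (11), (15) and Step 1,
$$\hat{\mathbb E}Q_\tau\ge\hat{\mathbb E}[G_\tau+7H\tau/m]-4H .$$
At the end of a full block, $G_\tau+7H\tau/m+Q_\tau\ge7H$. Hence $\hat{\mathbb E}Q_\tau\ge3H/2$. Two applications of Lemma 3 change this expectation by at most $0.27H$.

**Step 3: every block has regret at most $17H$ under $\theta^\circ$.** Apply (15) to the full block of a policy that has zero gaps in $\mathcal M_{\theta^\circ}$. Its expected reward is at least $g(\theta^\circ)\mathbb E^\circ\tau-H$, so
$$\mathbb E^\circ\big[G_\tau+(g(\theta^\circ)-f^\circ)\tau\big]\le3H .$$
If $g(\theta^\circ)-f^\circ>7H/m$, the left side is at least $7H\,\mathbb P^\circ(Q_\tau<132H)>3H$. Therefore $g(\theta^\circ)-f^\circ\le7H/m$. By (15), any block has regret at most $7H+8H+2H$.

**Step 4: counting blocks.** Cut the given run of $\pi$ into $J$ consecutive full blocks, the last of which may be interrupted at $\tau$. By Step 3, applied conditionally at the start of each block, the regret is at most $17H\,\mathbb E^\circ J$.

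Completing the last block adds at most $135H$ to $Q$. Step 2 thus gives
$$H\,\mathbb E^\circ J\le\mathbb E^\circ Q_\tau+135H\le\mathbb E^\circ\sum_{t<\tau}\beta(x_t)+165H .$$
This proves the lemma. □

## D Regret analysis

The empirical distribution $\hat q$ of $n\ge1$ independent draws from $q$ satisfies $\mathbb E\|\hat q-q\|_2\le n^{-1/2}$. By McDiarmid's inequality, with probability at least $1-T^{-3}$,
$$\|\hat q-q\|_2^2\le8L/\max\{1,n\}. \tag{16}$$
For $n=0$, this holds for any $\hat q$.

**Proof of Theorem 1:** Set $B_\star(\theta)=8\cdot10^9\,LC\,\Gamma(\theta)/H$. Lemma 1 gives the bound on $\langle B_\star\rangle$.

We may assume that $C\le T$, since the regret is at most $T$. Then (16) holds for all classes and all $n\le T$ with probability at least $1-1/T$. Episodes that start with a violation of (16) thus contribute at most $1$ to the regret.

In every other episode, (2) holds with $\theta^\circ=\theta$, and Lemma 2 applies conditionally on the past. There are $O(CL)$ episodes. The $j$-th visit to a class receives a bonus of at most $2B/j$, so the total bonus is $O(BCL)$. This gives the first regret bound. The second follows from Markov's inequality applied to $B_\star$. □

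**Proof of Theorem 2:** Let $\theta^\circ$ be the true parameter, and consider an episode that starts with (16) satisfied. Then $\theta^\circ$ is plausible, so $B\le8B_\star(\theta^\circ)$.

Let $\theta$ be a plausible point with $B\ge4B_\star(\theta)$. By the triangle inequality, $e_c^2\le32L/\max\{1,N_c\}$, so (2) holds with reference point $\theta$. Summing over episodes as above proves the theorem. □

**Proof of Theorem 3:** The difference of two distinct entries $q_c(k)$ and $q_{c'}(k')$ is an affine function on $\Theta$, with some coefficient of absolute value at least $1$. It lies in $(-\zeta,\zeta)$ on a fraction at most $\zeta/\rho$ of $\Theta$. For $a_1\ge4a_0$, it follows that outside a fraction $\varepsilon$ of $\Theta$, all entries are $\zeta$-separated and $B\ge2B_\star(\theta)$. Fix such a $\theta$. We may assume that $2SA\le T$.

For each true class $c$, consider the outcomes at the times when a pair of $c$ with at least $n_0$ earlier visits is played. They are independent draws from $q_c$. With probability at least $1-1/T$, (16) holds for all these sequences and for the samples of each individual pair.

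As long as (16) holds, the frequencies at labelling are within $\zeta/5$ of the truth. Since all entries are at least $\rho\ge\zeta$, the supports and orders are correct. Two signatures are within $\zeta/2$ exactly when the pairs are in the same class.

Consider an episode that starts before any violation of (16). Call a class *large* if its group has at least $n_0$ pooled observations. Define $\hat\theta$ by the pooled estimates on large classes and by the true profiles on the others. Let $\hat p$ be its kernel, and let $\tilde p$ be the kernel actually given to the planner, with fixed point $V$. The same $V$ and the same policy result from the kernel $\hat p$ with the bonus
$$\hat\beta(x)=\beta(x)+(1-1/T)(\tilde p_x-\hat p_x)V .$$

The two kernels differ only on cells with count $N<n_0$. On these cells, for $a_1$ large enough,
$$|(\tilde p_x-\hat p_x)V|\le H\sqrt{\frac{8KL}{\max\{1,N\}}}\le\frac{H\sqrt{8KLn_0}}{\max\{1,N\}}\le\frac{\beta(x)}2 .$$
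Hence $\beta/2\le\hat\beta\le3\beta/2$.

Every pair of a large class with pooled count $N_c$ has $\hat\beta(x)\ge B/(2N_c)$, whether it is labelled or not. The other classes have $e_c=0$. So (2) holds for $(\hat p,\hat\beta)$ with $\theta^\circ=\theta$.

There are at most $2SA$ cells and $O(SAL)$ episodes, and the total bonus is $O(BSAL)$. Lemma 2 completes the proof. □

## E Proofs of the lower bounds

**Proof of Proposition 1:** Let $n=\lfloor D/5\rfloor-1$. The initial state has $C-1$ actions, each in its own class. With probability $q_j\in[\frac13-\rho,\frac13+\rho]$, action $j$ enters a corridor of $n$ states with reward $1$. Otherwise it enters a corridor of $n$ states with reward $0$. The corridors are deterministic and lead back to the initial state, where the reward is $0$. The diameter is at most $5(n+1)\le D$.

There are $N=\lfloor T/(n+1)\rfloor$ complete rounds. Let $N_j$ count those in which action $j$ is played. The regret is at least $n(R-1)$, where $R$ is the regret of the Bernoulli bandit with means $q_j$.

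Put $m_j=\max_{l\ne j}q_l$. Then
$$2R\ge\sum_j\Big[(m_j-q_j)_+\,\mathbb EN_j+(q_j-m_j)_+\,\mathbb E(N-N_j)\Big].$$
With probability at least $1/3$, the value $m_j$ is at distance at least $\rho/C$ from both ends of the interval. In that case fix the other means, and compare $q_j=m_j-v$ with $q_j=m_j+v$, for $N^{-1/2}\le v\le\rho/C$.

The Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2) gives
$$\mathbb P_-(N_j>N/2)+\mathbb P_+(N_j\le N/2)\ge\tfrac12\exp\big(-O(v^2)\,\mathbb E_-N_j\big).$$
Whether or not $\mathbb E_-N_j\ge v^{-2}$, it follows that $\mathbb E_-N_j+\mathbb E_+(N-N_j)\gtrsim v^{-2}$. Integrating over $v$ and summing over $j$ gives
$$\langle R\rangle\gtrsim\frac C\rho\int_{N^{-1/2}}^{\rho/C}\frac{dv}v\gtrsim\frac C\rho\log\frac{T\rho^2}{C^2D}.$$
Multiplying by $n$ proves the claim. □

**Proof of Proposition 2:** Each round starts in the initial state and lasts three steps. The *safe* action passes deterministically through two states with rewards $1$ and $\alpha$. The *hedged* action makes two successive transitions with the same profile $(1-q,q)$, where $|q-1/3|\le1/36$. The first leads to a state of reward $1$ with probability $q$, and the second with probability $1-q$. All other rewards are $0$, and the two actions coincide outside the initial state.

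For every $q$, a hedged round has expected reward $1$. If $J$ is the number of hedged rounds among the $N=T/3$ rounds, the regret is $\alpha\,\mathbb EJ$.

For (i), take $\alpha=24U/T$. Consider the alternative kernel in which only the first hedged transition changes, from $q$ to $q+2\alpha$. Its diameter is at most $12$, and each safe round now costs $\alpha$. The guarantee gives $\mathbb E'(N-J)\le N/8$, so $\mathbb P'(J\ge N/2)\ge3/4$.

Suppose that $\mathbb EJ\le1/(200\alpha^2)$. The Kullback–Leibler divergence between the two histories is then at most $20\alpha^2\mathbb EJ\le1/10$. Pinsker's and Markov's inequalities give $\mathbb P'(J\ge N/2)<1/4$, a contradiction. The regret is therefore at least $1/(200\alpha)=T/(4800U)$.

For (ii), take $\alpha=T^{-1/2}/4$. The planner may raise the two success probabilities separately. Their estimates sum to $1$, and the smaller can be raised by $T^{-1/2}/2$. A hedged round thus has optimistic value at least $1+2\alpha$. The learner always hedges, and its regret is $\alpha T/3=\sqrt T/12$. □
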